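# Noisy messages turn biases into costs in generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Franci, Fabiani and Zino added state-dependent susceptibilities to a relaxed forward-backward scheme for generalized Nash equilibrium (GNE) seeking. These biases do not move the rest points of the scheme. We ask what they do when the estimates are exchanged with bounded, zero-mean, average-preserving errors, as under dithered quantization. We consider smooth, positive, entrywise susceptibilities, a gradient step $\alpha_k\propto k^{-p}$ and a consensus gain $\kappa_k\propto k^{-q}$, where $0<q<p\le1$, and $p=1$ if there are shared constraints. The outcome depends on $\theta=\lim\kappa_k^2/\alpha_k$. For finite $\theta$, the costs are in effect increased by $\theta$ times an explicit separable function, and the agents converge to the variational GNE of the modified game if it is strictly monotone. For $\theta=\infty$ and nondegenerate biases, they converge to a stationary point of that function, whatever the game. For $0<\theta<\infty$, noise of positive power can be correlated in time so as to be harmless for all these biases if and only if the relaxation parameter exceeds $1/3$.**

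## I. Introduction

In a generalized Nash equilibrium problem (GNEP) under partial-decision information, each agent estimates the decisions of the others by averaging with its neighbours [1]. Building on the opinion model in [2], Franci, Fabiani and Zino [3] let the agents scale this averaging by a state-dependent *susceptibility*, and embedded it in a relaxed forward-backward (rFB) scheme [4]. Further algorithms for stubborn agents appear in [5]. According to [3, Prop. 1], the rest points of the scheme are variational GNEs (v-GNEs) of the original game. Biases thus seem able to affect only the transient and the choice among equilibria.

Messages, however, are often quantized or masked for privacy. For linear averaging the remedies are well understood. If each agent uses its own transmitted value in its update, the errors leave the network average unchanged [6]. If the consensus gain decays, but more slowly than the gradient step, exact solutions can still be computed [7], [8]. This suggests the following question: *do biased agents with noisy messages still solve the game they are playing?* To the best of our knowledge, it has not been considered.

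We show that they need not, although neither the bias nor the noise does any harm alone in a strictly monotone game. For entrywise susceptibilities and decaying step-sizes, we obtain three results.

1. We identify the game that is actually solved, and a sharp step-size threshold at which it departs from the original one (Theorem 1). At the threshold, one slightly biased agent can impose any feasible outcome of a strictly monotone game, given large enough noise (Corollary 1).
2. In monotone games without shared constraints, a strongly convex induced cost and suitable step-sizes make the agents converge to an exact equilibrium, which we characterize (Theorem 2). This gives, for noisy messages, a characterization of the kind requested in [3, §VI].
3. At the threshold, the distortion can be cancelled without knowing the biases exactly when the rFB relaxation parameter exceeds $1/3$ (Theorem 3).

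The mechanism is a noise-induced drift along the consensus subspace. Such drifts are known from diffusion limits [9] and from the implicit regularization of stochastic gradient descent [10]. The limit theorems in [9], [10] concern convergence in law on finite rescaled horizons. Ours are pathwise, give the limit of the iterates, and allow constraints and correlated errors. Equilibrium shifts caused by dithers also occur in extremum seeking [11], where the mechanism is different. Our proofs borrow the first integral of nonlinear consensus protocols [12], Bregman Lyapunov functions [13], perturbed test functions [14] and Tikhonov regularization [15].

*Notation:* $|\cdot|$ is the Euclidean norm. We write $u_k=\tilde O(\gamma_k)$ if $u_k=O(k^\varepsilon\gamma_k)$ for every $\varepsilon>0$. Implied constants may depend on the data, the initial condition and the noise sequence, but not on $k$.

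## II. Problem formulation

There are $N\ge2$ agents and $n$ scalar decisions $x=(x_1,\dots,x_n)$. Entry $j$ belongs to agent $o(j)$. Agent $i$ minimizes $J_i(x)$ over its own entries, subject to
$$x\in\mathcal X:=\{x\in\Omega\mid Cx\le d\},\qquad \Omega=\textstyle\prod_{j=1}^nI_j .$$
The shared constraints $Cx\le d$ may be absent. The pseudogradient $F$ has entries $F_j=\partial J_{o(j)}/\partial x_j$.

*Standing Assumption 1:* Each $I_j$ is a compact interval with nonempty interior, and $\mathcal X\ne\varnothing$. Each $J_i$ is $\mathcal C^1$ and convex in the entries of agent $i$, and $F$ is Lipschitz continuous on $\Omega$. □

*Definition 1:* For a continuous $T:\Omega\to\mathbb R^n$, $\mathrm{SOL}(T)$ is the set of $x^*\in\mathcal X$ with $\langle T(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. The elements of $\mathrm{SOL}(F)$ are the v-GNEs. □

We use the following standard facts [15]. The set $\mathrm{SOL}(T)$ is nonempty and compact. It is convex if $T$ is monotone, and a singleton if $T$ is strictly monotone. Since $\mathcal X$ is polyhedral, each $x^*\in\mathrm{SOL}(T)$ has a multiplier $\mu\ge0$ such that
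$$\langle\mu,Cx^*-d\rangle=0,\qquad\langle T(x^*)+C^\top\mu,x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1}$$

Agent $i$ keeps an estimate $\hat x_i=(\hat x_{ij})_j\in\Omega$, and the action actually played is $x_j=\hat x_{o(j)j}$.

*Standing Assumption 2:* The communication graph is undirected and connected, with weights $w_{il}$, Laplacian $L$ and algebraic connectivity $s_2>0$. □

*Standing Assumption 3:* The susceptibility of agent $i$ on entry $j$ is $a_{ij}(\hat x_{ij})$, where $a_{ij}:I_j\to[\sigma,1]$ is $\mathcal C^2$ and $\sigma>0$. □

This covers the stubborn extremist (SE), stubborn positive (SP) and stubborn neutral (SN) models of [2], [3], namely $1-t^2$, $(1-t)/2$ and $t^2$, once each model $a$ is replaced by $\sigma+(1-\sigma)a$. It excludes dependence of $a_{ij}$ on the other entries of $\hat x_i$, which [3] allows.

## III. GNE seeking with susceptibility and noisy messages

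### A. Noise model

Suppose that agent $i$ broadcasts $\hat x_i+\xi_i$ and uses this same value in its own Laplacian term. For each entry $j$, that term is then perturbed by $\zeta_{ij}=\sum_lL_{il}\xi_{lj}$, and $\sum_i\zeta_{ij}=0$. Our assumptions concern the realized sequence $\zeta^k$ only.

*Definition 2:* A sequence $(\chi^k)_{k\ge1}$ is *centered* if, for every $\varepsilon>0$, there is $K_\varepsilon$ such that $|\sum_{t=l}^k\chi^t|\le K_\varepsilon k^\varepsilon\sqrt{k-l+1}$ for all $1\le l\le k$. □

Let $\delta\in[0,1)$ be the relaxation parameter, let $b:=1-\delta$ and $\zeta^0:=0$, and define
$$Q_{ij}^k:=\tfrac b2(\zeta_{ij}^k)^2-\delta\,\zeta_{ij}^k\zeta_{ij}^{k-1}.$$

*Standing Assumption 4:* The sequence $\zeta^k$ is bounded and centered, and $\sum_i\zeta^k_{ij}=0$ for all $j,k$. There are numbers $v_{ij}$ such that each sequence $Q_{ij}^k-v_{ij}$ is centered. □

Periodic sequences $\xi^k$ with zero mean satisfy this assumption. So do, almost surely, bounded stationary sequences with zero mean and finite range of dependence. This follows from Hoeffding's inequality on residue classes, a union bound and the Borel–Cantelli lemma. The i.i.d. errors of a subtractively dithered quantizer [16] are an example. In the stationary case, if $\zeta_{ij}$ has lag-one correlation $\varrho_{ij}$, then
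$$v_{ij}=\operatorname{Var}(\zeta_{ij})\left(\tfrac{1-\delta}2-\delta\varrho_{ij}\right).\tag{2}$$

### B. Algorithm

Algorithm 1 is the scheme of [3] with perturbed estimates and decaying step-sizes. All estimates are projected, since noise could push them out of $\Omega$. Dual variables are exchanged exactly, and are omitted if there are no shared constraints.

Let $C_i$ collect the columns of $C$ that belong to agent $i$, and order the entries by owner. We write $\mathbf C=\mathrm{diag}(C_1,\dots,C_N)$, $\mathbf d=\mathbf 1\otimes d/N$ and $\mathbf L=L\otimes I$. The vectors $z$ and $\lambda$ stack the local variables $z_i$ and $\lambda_i$.

---

**Algorithm 1: rFB with noisy messages**

Initialization: $\hat x_i^1,y_i^0\in\Omega$; $\lambda^1,\bar\lambda^0\ge0$; $z^1,\bar z^0$ arbitrary.

Iteration $k\ge1$:

(1) Relax: $(y^k,\bar z^k,\bar\lambda^k)=b\,(\hat x^k,z^k,\lambda^k)+\delta\,(y^{k-1},\bar z^{k-1},\bar\lambda^{k-1})$.

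(2) Communicate and update:
$$\begin{aligned}
u_{ij}^k&=-\kappa_ka_{ij}(\hat x^k_{ij})\Big(\sum_lL_{il}\hat x^k_{lj}+\zeta^k_{ij}\Big)-\alpha_k1_{\{i=o(j)\}}\big(F(\hat x_i^k)+C^\top\lambda_i^k\big)_j,\\
\hat x_{ij}^{k+1}&=\mathrm{proj}_{I_j}(y_{ij}^k+u_{ij}^k),\\
z^{k+1}&=\bar z^k+\alpha_k\mathbf L\lambda^k,\\
\lambda^{k+1}&=\mathrm{proj}_{\ge0}\big(\bar\lambda^k+\alpha_k(\mathbf Cx^k-\mathbf d-\mathbf Lz^k-\mathbf L\lambda^k)\big).
\end{aligned}$$

---

*Standing Assumption 5:* $\alpha_k=\alpha_1k^{-p}$ and $\kappa_k=\kappa_1k^{-q}$, with $\alpha_1,\kappa_1>0$ and $0<q<p\le1$. If there are shared constraints, $p=1$. □

### C. The induced game

Define the separable function $\psi(x)=\sum_j\psi_j(x_j)$, up to a constant, by
$$\psi_j'(t)=a_{o(j)j}(t)\sum_{i=1}^Nv_{ij}\,a_{ij}'(t).\tag{3}$$
For $\theta\ge0$, the map $F_\theta:=F+\theta\nabla\psi$ is the pseudogradient of the *induced game*, with costs
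$$J_i(x)+\theta\sum_{j:\,o(j)=i}\psi_j(x_j).$$
Thus the bias of agent $i$ about a decision of another agent acts as a tax or subsidy on that other agent. The graph enters only through the numbers $v_{ij}$. If all agents have the same susceptibility $a$ on entry $j$, then $\psi_j=\frac12(\sum_iv_{ij})a^2$, so their contributions add up rather than average out.

*Remark 1:* We do not use the monotonicity of the biased Laplacian asserted in [3, Lemma 2], which can fail. For two agents with $w_{12}=1$, constant susceptibilities $A=\mathrm{diag}(1,\frac12)$ and $y=(\frac23,1)$, one has $y^\top ALy=-\frac1{18}$. □

## IV. Convergence analysis

### A. Preliminary results

The first lemma removes centered terms from a recursion.

*Lemma 1:* Let $\chi^k$ be centered, let $\phi^k$ be bounded with $|\phi^{k+1}-\phi^k|=O(\kappa_k)$, and let $\gamma_k$ be $\kappa_k$ or $\kappa_k^2$. There is $\beta_k=\tilde O(\gamma_k\kappa_k^{-1/2})$ such that
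$$\gamma_k\langle\phi^k,\chi^k\rangle=\beta_{k+1}-\beta_k+\tilde O(\gamma_k\kappa_k^{1/2}).\qquad\square$$

*Proof:* Set $\Xi^1=0$ and $\Xi^{k+1}=(1-k^{-q})\Xi^k+\chi^k$. With $c_l=\prod_{t=l+1}^k(1-t^{-q})$, summation by parts gives
$$\Xi^{k+1}=\sum_{l=1}^k(c_l-c_{l-1})\sum_{t=l}^k\chi^t.$$
The weights $c_l-c_{l-1}$ are nonnegative and sum to one. Moreover, $\sum_l(c_l-c_{l-1})(k-l+1)=\sum_lc_l\le k^q$. By Jensen's inequality, $\Xi^k=\tilde O(\kappa_k^{-1/2})$.

Take $\beta_k=\gamma_{k-1}\langle\phi^{k-1},\Xi^k\rangle$. The remainder is $\langle\gamma_{k-1}\phi^{k-1}-(1-k^{-q})\gamma_k\phi^k,\Xi^k\rangle$, whose first factor is $O(\gamma_k\kappa_k)$. ■

Next, let $\omega^k=(z^k,\lambda^k)$ and $\bar\omega^k=(\bar z^k,\bar\lambda^k)$.

*Lemma 2:* If there are shared constraints, then $|\omega^k|=O(\log k)$. Moreover, for each $x\in\Omega$ and $\mu\ge0$, there is $\omega$ such that $U_k=\frac12|\bar\omega^k-\omega|^2$ satisfies
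$$U_{k+1}\le U_k+b\alpha_k\Big\langle\lambda^k-\mathbf 1\otimes\mu,\ \mathbf C(x^k-x)+\mathbf 1\otimes\frac{Cx-d}N\Big\rangle+\tilde O(\alpha_k^2).\qquad\square$$

*Proof:* The linear map $M(z,\lambda)=(-\mathbf L\lambda,\mathbf Lz+\mathbf L\lambda)$ is monotone, and $g^k=(0,\mathbf Cx^k-\mathbf d)$ is bounded. The point $\omega^{k+1}$ is the projection of $\bar\omega^k-\alpha_k(M\omega^k-g^k)$ onto $\{\lambda\ge0\}$.

Let $R_k^2=1+\max_{l\le k}|\bar\omega^l|^2$. Then $|\omega^k|\le2R_k/b$ and $|\omega^k-\bar\omega^k|=\delta|\omega^k-\bar\omega^{k-1}|=O(\alpha_kR_k)$. Fix $\omega\in\{\lambda\ge0\}$. Convexity of the squared norm and nonexpansiveness of the projection give
$$|\bar\omega^{k+1}-\omega|^2\le|\bar\omega^k-\omega|^2-2b\alpha_k\langle\omega^k-\omega,M\omega^k-g^k\rangle+O(\alpha_k^2R_k^2).$$
By monotonicity, we may replace $M\omega^k$ by $M\omega$ here.

The choice $\omega=0$ yields $R_{k+1}\le(1+O(\alpha_k^2))R_k+O(\alpha_k)$. Since $p=1$, we get $R_k=O(\log k)$. For the second claim, take $\omega=(z,\mathbf 1\otimes\mu)$ with $\mathbf Lz=\mathbf Cx-\mathbf 1\otimes Cx/N$. Such a $z$ exists because the blocks of the right-hand side sum to zero. ■

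In the next two proofs we fix an entry $j$ and drop it from the notation. Thus $\hat x^k,y^k,u^k,\zeta^k\in\mathbb R^N$, and $o=o(j)$. Set $e^k=\hat x^{k+1}-y^k$, and let $\nu^k=e^k-u^k$ be the correction made by the projection. Lemma 2 and $p>q$ give $u^k=O(\kappa_k)$. Since $y_i^k\in I_j$, both $e^k$ and $\nu^k$ are $O(\kappa_k)$ as well. The relaxation step gives
$$y^{k+1}=y^k+be^k,\qquad\hat x^k=y^k+\delta e^{k-1}.\tag{4}$$

Let $h_{ij}$ be a primitive of $1/a_{ij}$, and let $H_j=\sum_ih_{ij}$. Define the mean $m^k\in\Omega$ by
$$H_j(m_j^k)=\sum_ih_{ij}(y_{ij}^k).$$
Each $m_j^k$ lies between the smallest and the largest $y_{ij}^k$, and $|m^{k+1}-m^k|=O(\kappa_k)$.

*Lemma 3:* Let $\rho=\min\{q/4,(p-q)/2\}$. For every $i$, both $\hat x_i^k-m^k$ and $y_i^k-m^k$ are $\tilde O(k^{-\rho})$. □

*Proof:* The form $\mathcal E(y)=y^\top Ly=\frac12\sum_{i,l}w_{il}(y_i-y_l)^2$ is convex. It does not increase when all components are projected onto one interval. Hence
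$$\mathcal E(y^{k+1})\le\delta\,\mathcal E(y^k)+b\,\mathcal E(y^k+u^k).$$
Let $A^k=\mathrm{diag}(a_i(y_i^k))$. By (4), $u^k=-\kappa_kA^k(Ly^k+\zeta^k)+\tilde O(\kappa_k^2+\alpha_k)$. Using $|Ly|^2\ge s_2\mathcal E(y)$, we obtain
$$\mathcal E(y^{k+1})\le(1-2b\sigma s_2\kappa_k)\mathcal E(y^k)-2b\kappa_k\langle A^kLy^k,\zeta^k\rangle+\tilde O(\kappa_k^2+\alpha_k).$$

Apply Lemma 1 with $\phi^k=A^kLy^k$ and $\gamma_k=\kappa_k$. The sequence $E_k=\mathcal E(y^k)+2b\beta_k$ then satisfies
$$E_{k+1}\le(1-2b\sigma s_2\kappa_k)E_k+\tilde O(\kappa_kk^{-2\rho}).$$
Since $q<1$, induction gives $E_k\le K_\varepsilon k^{-2\rho+\varepsilon}$ for every $\varepsilon>0$. As $\beta_k=\tilde O(k^{-q/2})$, it follows that $\mathcal E(y^k)=\tilde O(k^{-2\rho})$. Connectivity and (4) conclude the proof. ■

We can now describe the motion of the mean. Define
$$D_j(s,t)=\int_t^s(\tau-t)\,a_{o(j)j}(\tau)H_j'(\tau)\,d\tau,\qquad G^k=F(m^k)+\mathbf C^\top\lambda^k.$$
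Since $1\le a_{o(j)j}H_j'\le N/\sigma$, the function $D_j(s,t)$ is comparable to $(s-t)^2$.

*Lemma 4:* Let $0<r<\rho$, and let $t^k\in I_j$ satisfy $|t^{k+1}-t^k|=O(1/k)$. There is a sequence $B_k=D_j(m_j^k,t^k)+o(1)$ such that, for large $k$,
$$\begin{aligned}B_{k+1}\le B_k&-b\,(m_j^k-t^k)\big(\alpha_kG_j^k+\kappa_k^2\psi_j'(m_j^k)\big)\\&+O\big((\alpha_k+\kappa_k^2)k^{-r}+|t^{k+1}-t^k|\big).\end{aligned}\tag{5}$$
If $a_{1j},\dots,a_{Nj}$ are constant, (5) holds with both occurrences of $\kappa_k^2$ deleted. □

*Proof:* Write $m=m_j^k$ and $S_k=\sum_ih_i(y_i^k)$.

*Step 1: the drift.* By Taylor's formula and (4),
$$S_{k+1}-S_k=b\sum_i\frac{e_i^k}{a_i(y_i^k)}-\frac{b^2}2\sum_i\frac{a_i'(y_i^k)}{a_i(y_i^k)^2}(e_i^k)^2+O(\kappa_k^3),\tag{6}$$
$$\frac{a_i(\hat x_i^k)}{a_i(y_i^k)}=1+\delta\,\frac{a_i'(y_i^k)}{a_i(y_i^k)}\,e_i^{k-1}+O(\kappa_k^2).\tag{7}$$
Insert $e^k=u^k+\nu^k$ and (7) into the first sum of (6). The leading term, $-b\kappa_k\sum_i(L\hat x^k+\zeta^k)_i$, is exactly zero.

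In the remaining terms we use Lemma 3. It gives $L\hat x^k=\tilde O(k^{-\rho})$ and, for $l\in\{k-1,k\}$,
$$e_i^l=-\kappa_ka_i(m)\zeta_i^l+\nu_i^l+\tilde O(\kappa_kk^{-\rho}).$$
The middle term of (7) therefore contributes $b\delta\kappa_k^2\sum_ia_i'(m)\zeta_i^k\zeta_i^{k-1}$. The second sum of (6) contributes $-\frac{b^2}2\kappa_k^2\sum_ia_i'(m)(\zeta_i^k)^2$. Altogether,
$$S_{k+1}-S_k=-\frac{b\alpha_kG_j^k}{a_o(m)}-b\kappa_k^2\sum_ia_i'(m)Q_i^k+b\sum_i\frac{\nu_i^k}{a_i(y_i^k)}+\mathcal R_k,\tag{8}$$
where
$$\mathcal R_k=O\big(\kappa_k(|\nu^k|+|\nu^{k-1}|)\big)+\tilde O\big((\alpha_k+\kappa_k^2)k^{-\rho}\big).$$
Since $\nu^k=O(\kappa_k)$, the square $(S_{k+1}-S_k)^2$ obeys the same bound as $\mathcal R_k$.

*Step 2: the projection.* Fix $r<r'<\rho$ and set $\epsilon_k=k^{-r'}$. Let $\tilde t^k=(1-\epsilon_k)t^k+\epsilon_kt_\circ$, where $t_\circ$ is the midpoint of $I_j$.

As a function of $S$, $D_j(H_j^{-1}(S),t)$ has the Lipschitz derivative $(s-t)a_o(s)$, where $s=H_j^{-1}(S)$. It is also Lipschitz in $t$. Thus
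$$\begin{aligned}D_j(m_j^{k+1},\tilde t^{k+1})-D_j(m,\tilde t^k)\le{}&(m-\tilde t^k)a_o(m)(S_{k+1}-S_k)\\&+O\big((S_{k+1}-S_k)^2+|\tilde t^{k+1}-\tilde t^k|\big).\end{aligned}\tag{9}$$

If $\nu_i^k>0$, then $\hat x_i^{k+1}=\min I_j$, so $m\le\min I_j+\tilde O(k^{-\rho})$ by Lemma 3. For large $k$, this implies $m-\tilde t^k\le-\epsilon_k|I_j|/4$. The case $\nu_i^k<0$ is symmetric. Hence the third term of (8) contributes at most $-c\,\epsilon_k|\nu^k|$ to (9), for some $c>0$.

Let $K\kappa_k(|\nu^k|+|\nu^{k-1}|)$ bound the other terms of (9) that involve $\nu$. Since $\kappa_k=o(\epsilon_k)$, all these terms are absorbed once we add $K\kappa_k|\nu^{k-1}|$ to the Lyapunov function.

*Step 3: averaging.* Apply Lemma 1 with $\gamma_k=\kappa_k^2$, $\chi_i^k=Q_i^k-v_i$ and $\phi_i^k=(m-\tilde t^k)a_o(m)a_i'(m)$. Set
$$B_k=D_j(m_j^k,\tilde t^k)+K\kappa_k|\nu^{k-1}|+b\beta_k.$$
This replaces $Q_i^k$ by $v_i$ with an error $\tilde O(\kappa_k^{5/2})$, which produces $\psi_j'$ by (3). Replacing $\tilde t^k$ by $t^k$ in the drift costs $\tilde O((\alpha_k+\kappa_k^2)\epsilon_k)$. Finally, $\epsilon_k-\epsilon_{k+1}=O(\alpha_kk^{-r})$. This proves (5).

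If the susceptibilities are constant, each $h_i$ is affine and the ratio in (7) equals one. Then (8) holds with $\mathcal R_k=\tilde O(\alpha_kk^{-\rho})$, and Lemma 1 is not needed. ■

### B. The game that is solved

Let $\theta:=\lim_k\kappa_k^2/\alpha_k$. It equals $0$ if $2q>p$, $\kappa_1^2/\alpha_1$ if $2q=p$, and $\infty$ if $2q<p$.

*Theorem 1:* For every initial condition, $\hat x_i^k-x^k\to0$ for all $i$. Moreover:

i) Let $\theta<\infty$. If $x^k$ converges, its limit belongs to $\mathrm{SOL}(F_\theta)$. If $F_\theta$ is strictly monotone on $\Omega$, then $x^k$ does converge, to the unique v-GNE $x_\theta$ of the induced game.

ii) Let $\theta=\infty$, and suppose that $\psi_j$ is not constant on any subinterval of $I_j$. Then $x_j^k$ converges to a point $s$ with $\psi_j'(s)(t-s)\ge0$ for all $t\in I_j$.

iii) If all susceptibilities are constant and $F$ is strictly monotone, then $x^k$ converges to the v-GNE of the original game for every $\theta\in[0,\infty]$. □

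The points in ii) are the stationary points of $\sum_iv_{ij}a_{ij}$ on $I_j$. This set depends neither on the costs nor on the shared constraints.

*Proof:* The first claim follows from Lemma 3, which also lets us study $m^k$ in place of $x^k$.

i) For small $r>0$, we have $\kappa_k^2=\theta\alpha_k+O(\alpha_kk^{-r})$. Fix $x\in\mathcal X$ and $\mu\ge0$. Sum (5) over $j$ with the constant targets $x_j$, and add the inequality of Lemma 2. By Lemmas 2 and 3, we may replace $x^k$ by $m^k$ in the latter.

We obtain a sequence $W_k=\sum_jD_j(m_j^k,x_j)+U_k+o(1)$, bounded below, such that
$$W_{k+1}\le W_k-b\alpha_k\Gamma_k+O(\alpha_kk^{-r}),\tag{10}$$
$$\Gamma_k=\langle F_\theta(m^k),m^k-x\rangle+\langle\mu,Cm^k-d\rangle+\Big\langle\frac1N\sum_i\lambda_i^k,\ d-Cx\Big\rangle.$$
The last term of $\Gamma_k$ is nonnegative. Without shared constraints, $U_k$ and the last two terms are absent.

Suppose that $m^k\to x^\infty$. Since $\sum_k\alpha_k=\infty$, (10) implies
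$$\langle F_\theta(x^\infty),x^\infty-x\rangle+\langle\mu,Cx^\infty-d\rangle\le0\qquad\forall x\in\mathcal X,\ \mu\ge0.$$
Large $\mu$ gives $x^\infty\in\mathcal X$, and $\mu=0$ gives $x^\infty\in\mathrm{SOL}(F_\theta)$.

Now let $F_\theta$ be strictly monotone. Take $x=x_\theta$ and a multiplier $\mu$ as in (1). Then $\Gamma_k\ge f(m^k)$, where
$$f(m):=\langle F_\theta(m)-F_\theta(x_\theta),m-x_\theta\rangle$$
is continuous, and positive for $m\neq x_\theta$.

Without shared constraints, fix $\varepsilon>0$. For large $k$, $W_k\ge\varepsilon$ implies $W_{k+1}\le W_k-c_\varepsilon\alpha_k$ with $c_\varepsilon>0$, while always $W_{k+1}\le W_k+o(1)$. Thus $\limsup W_k\le\varepsilon$. As $\varepsilon$ is arbitrary, $m^k\to x_\theta$.

With shared constraints, $p=1$ and the errors in (10) are summable. Hence $\sum_k\alpha_kf(m^k)<\infty$, and $W_k$ is bounded, so $\lambda^k$ is bounded. Suppose that $m^{k_l}\to x'\ne x_\theta$ along a subsequence. Lemma 4 with targets $x_j'$ gives
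$$B'_k=\sum_jD_j(m_j^k,x'_j)+o(1),\qquad B'_{k+1}\le B'_k+O(\alpha_k),\qquad B'_{k_l}\to0.$$
There is therefore $\tau>0$ such that, for large $l$, $|m^k-x'|\le|x'-x_\theta|/2$ whenever $k\ge k_l$ and $\sum_{t=k_l}^k\alpha_t\le\tau$. On this compact set $f$ is bounded away from zero, which contradicts $\sum_k\alpha_kf(m^k)<\infty$.

ii) Here $\alpha_k(1+|G^k|)=o(\kappa_k^2)$ and $\sum_k\kappa_k^2=\infty$. For a constant target $t$, (5) reads
$$B_{k+1}\le B_k-b\kappa_k^2\big[(m_j^k-t)\psi_j'(m_j^k)+o(1)\big].\tag{11}$$
Suppose that $\liminf m_j^k<\limsup m_j^k$. Strictly between these values there are $t_0<t_1<t_2$ such that $\psi_j'$ has no zero in $[t_0,t_2]$.

Say that $\psi_j'>0$ there, and take $t=t_0$. For large $k$, $B_k$ cannot increase while $m_j^k\in[t_1,t_2]$. But the increments of $m_j^k$ vanish, so it crosses $[t_1,t_2]$ upward infinitely often. Each crossing increases $B_k$ by $D_j(t_2,t_0)-D_j(t_1,t_0)+o(1)$, a contradiction. The case $\psi_j'<0$ is symmetric.

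Hence $m_j^k$ converges to some $s$. Since $B_k$ is bounded, (11) forces $(s-t)\psi_j'(s)\le0$ for every $t\in I_j$.

iii) By the last claim of Lemma 4, (10) holds with $F$ in place of $F_\theta$. The argument in i) then applies. ■

*Corollary 1:* Let $F$ be strictly monotone, $2q=p$, $x^\circ\in\mathcal X$ and $0<\varepsilon<1$. Fix an agent $i$, and let all other agents have susceptibility $1$. If $\theta\min_j|v_{ij}|$ is large enough, there are susceptibilities $a_{ij}$ with values in $[1-\varepsilon,1]$ for which $x^k\to x^\circ$ from every initial condition. □

*Proof:* By (3), $\psi_j=v_{ij}a_{ij}$ if $o(j)\ne i$, and $\psi_j=v_{ij}a_{ij}^2/2$ if $o(j)=i$. Choose $a_{ij}$, respectively $a_{ij}^2/2$, to be affine with slope $-F_j(x^\circ)/(\theta v_{ij})$. For small slopes this is compatible with the prescribed range. Then $F_\theta=F-F(x^\circ)$ is strictly monotone and vanishes at $x^\circ$, so Theorem 1.i) applies. ■

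### C. Equilibrium selection in monotone games

If the induced cost fades slowly, it acts as a vanishing regularization.

*Theorem 2:* Suppose that there are no shared constraints, $F$ is monotone and $\psi$ is strongly convex on $\Omega$. Let $q<1/2$ and $7q/4<p<2q$. Then, from every initial condition, $x^k$ converges to the unique minimizer of $\psi$ over the Nash equilibria of the original game. □

*Proof:* Let $\eta$ be the modulus of strong convexity. For $\vartheta>0$, let $x_\vartheta$ be the unique element of $\mathrm{SOL}(F_\vartheta)$. For $\vartheta'\ge0$ and $x'\in\mathrm{SOL}(F_{\vartheta'})$, adding the two variational inequalities gives
$$\langle\vartheta\nabla\psi(x_\vartheta)-\vartheta'\nabla\psi(x'),x_\vartheta-x'\rangle\le0.\tag{12}$$
With $\vartheta'=0$, this shows that $\psi(x_\vartheta)\le\psi(x')$ for all $x'\in\mathrm{SOL}(F)$. Cluster points of $x_\vartheta$ as $\vartheta\downarrow0$ lie in $\mathrm{SOL}(F)$, so $x_\vartheta$ tends to the stated minimizer. Inequality (12) also gives
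$$\eta\vartheta|x_\vartheta-x_{\vartheta'}|\le|\vartheta-\vartheta'|\max_\Omega|\nabla\psi|.$$

Set $\vartheta_k=\kappa_k^2/\alpha_k\to0$ and $t^k=x_{\vartheta_k}$. Then $|t^{k+1}-t^k|=O(1/k)=o(\kappa_k^2)$. Here $\rho=q/4$, so we may choose $r\in(2q-p,\rho)$, which gives $\alpha_kk^{-r}=o(\kappa_k^2)$. Summing (5) over $j$, we obtain
$$\begin{aligned}B_{k+1}&\le B_k-b\alpha_k\langle F_{\vartheta_k}(m^k),m^k-t^k\rangle+o(\kappa_k^2)\\&\le B_k-b\eta\kappa_k^2|m^k-t^k|^2+o(\kappa_k^2).\end{aligned}$$
Up to $o(1)$, $B_k$ is comparable to $|m^k-t^k|^2$. Hence $B_{k+1}\le(1-c\kappa_k^2)B_k+o(\kappa_k^2)$ for some $c>0$. Since $\sum_k\kappa_k^2=\infty$, we conclude that $m^k-t^k\to0$. ■

### D. Cancelling the distortion

Call a fixed noise sequence *harmless* for given susceptibilities if $x^k$ converges to the v-GNE in every strictly monotone game allowed by the standing assumptions. Say that it has *positive power* if $\limsup_k\frac1k\sum_{l\le k}|\zeta^l|^2>0$.

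*Theorem 3:* Let $2q=p$.

i) The noise is harmless if and only if $\sum_iv_{ij}a_{ij}$ is constant on $I_j$ for every $j$.

ii) There is a noise sequence of positive power that satisfies Standing Assumption 4 and is harmless for all susceptibilities if and only if $\delta>1/3$. □

*Proof:* i) The condition means that $\nabla\psi=0$, so it is sufficient by Theorem 1.i). If it fails, choose an interior point $x^\circ$ of $\Omega$ with $\nabla\psi(x^\circ)\ne0$. Consider the game with $J_i=\sum_{j:o(j)=i}(x_j-x_j^\circ)^2$ and no shared constraints. Its equilibrium $x^\circ$ is not in $\mathrm{SOL}(F_\theta)$, so $x^k$ cannot converge to it.

ii) By i), the noise is harmless for all susceptibilities exactly when all $v_{ij}$ vanish.

Let $\delta>1/3$, so that $\varrho^*:=(1-\delta)/(2\delta)\in(0,1)$. Take
$$\xi^k=\varsigma^k+c\sum_{t=1}^T\varsigma^{k-t},$$
where all entries of all $\varsigma^k$ are independent random signs. As $c$ runs from $0$ to $1$, the lag-one correlation varies continuously from $0$ to $T/(T+1)$. For suitable $T$ and $c$ it equals $\varrho^*$. Each $\zeta_{ij}=\sum_lL_{il}\xi_{lj}$ then has positive variance and the same correlation, so $v_{ij}=0$ by (2). Almost every realization is a sequence as required.

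Conversely, let $\delta\le1/3$ and $v_{ij}=0$. Dropping the indices, we have
$$2Q^k=(1-3\delta)(\zeta^k)^2+\delta(\zeta^k-\zeta^{k-1})^2+\delta\big[(\zeta^k)^2-(\zeta^{k-1})^2\big].$$
The last term telescopes, and $\sum_{l\le k}Q^l=\tilde O(\sqrt k)$. If $\delta<1/3$, it follows that $\sum_{l\le k}(\zeta^l)^2=\tilde O(\sqrt k)$.

If $\delta=1/3$, we get instead $\sum_{l\le k}(\zeta^l-\zeta^{l-1})^2=\tilde O(\sqrt k)$. Let $T=\lceil k^{1/8}\rceil$, and compare $\zeta^l$ with the average of $\zeta^l,\dots,\zeta^{l+T-1}$. Since $\zeta$ is centered, this average is $O(k^\varepsilon T^{-1/2})$ for $l\le k$. By the Cauchy–Schwarz inequality, the squared difference is at most $T\sum_{t=l+1}^{l+T-1}(\zeta^t-\zeta^{t-1})^2$. Therefore
$$\sum_{l\le k}(\zeta^l)^2=\tilde O\big(k/T+T^2\sqrt k\big)=o(k).$$
In both cases the power is zero. ■

The threshold can be read from (4). If two successive increments coincide, the susceptibility is evaluated at $y^k+\delta e^k$, whereas the midpoint of the step is $y^k+\frac{1-\delta}2e^k$. The relaxation passes the midpoint exactly when $\delta>1/3$. The range $\delta\ge(\sqrt5-1)/2$ used in [3] lies above this threshold.

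## V. Illustrative example

Consider a Nash–Cournot duopoly with $x_i\in[0,1]$, costs $J_i=x_i(x_1+x_2-1)$ and capacity $x_1+x_2\le3/2$. Its v-GNE is $(1/3,1/3)$. Let $w_{12}=1$ and $p=1$, and let both firms be SP agents with $a(t)=(2-t)/3$ on both entries. Suppose that messages carry bounded, zero-mean i.i.d. errors of variance $s^2>0$.

By (2) and (3), $v_{ij}=v:=(1-\delta)s^2$ and $\psi_j'(t)=-\frac{2v}9(2-t)$. The induced cost is thus a production subsidy. With $\vartheta=2v\kappa_1^2/(9\alpha_1)$, Theorem 1 gives the following almost sure limits.

| Consensus gain | Limit of $x_1^k$ and $x_2^k$ |
|---|---|
| $1/2<q<1$ | $1/3$ |
| $q=1/2$ | $\min\{(1+2\vartheta)/(3+\vartheta),\ 3/4\}$ |
| $0<q<1/2$ | $1$ |

At $q=1/2$ and $\vartheta=1/3$, both firms produce $1/2$ and all profit disappears. For $q<1/2$, the limit even violates the capacity constraint. Unbiased firms reach $(1/3,1/3)$ in all three cases.

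Theorem 3 gives two ways to restore this outcome at $q=1/2$. If one firm is SE and the other SN, with the same floor $\sigma$, their susceptibilities sum to $1+\sigma$ and the distortions cancel. Alternatively, for the value $\delta=3/4$ used in [3, §V], the masking noise $\xi^k=\varsigma^k+(3-2\sqrt2)\varsigma^{k-1}$ has lag-one correlation $1/6=\varrho^*$. It is harmless for all susceptibilities.

Finally, remove the capacity and take $J_1=J_2=(x_1+x_2-1)^2$, so that every point with $x_1+x_2=1$ is an equilibrium. Keep the SP agents, and let messages about entry $j$ have i.i.d. errors of variance $s_j^2>0$. For $q=0.4$ and $p=0.75$, Theorem 2 shows that, almost surely and from every initial condition, the agents select the equilibrium with
$$x_1=\mathrm{proj}_{[0,1]}\!\left(\frac{2s_1^2-s_2^2}{s_1^2+s_2^2}\right).$$

## VI. Conclusion

Zero-mean, average-preserving errors convert entrywise susceptibilities into the explicit cost (3), with weight $\kappa_k^2/\alpha_k$. Depending on the step-sizes, this cost can be negligible, select an equilibrium, shift it, or override the game. At the threshold $2q=p$, temporal correlation can cancel it for all such susceptibilities precisely when $\delta>1/3$.

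Our analysis requires decaying step-sizes and exact dual messages. With shared constraints it covers only $p=1$, and the selection result excludes them. We do not claim that the step-size window of Theorem 2 is optimal. Susceptibilities that depend on several entries remain open, since the first integral behind (8) is then unavailable in general.
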